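# How Many Conditions and Epochs Identify Background Changes in Neural Activity?

Claude

*Autonomous unpublished manuscript*

## Abstract

A change in a neural recording may belong to one experimental condition or to a background shared by all of them. Blythe, Meinecke, von Bünau and Müller describe the background and each condition by a Stationary Subspace Analysis (SSA) model, and separate them by pooling many conditions. We ask which experimental designs determine the background at all. Suppose there are $D$ channels, $K$ conditions and $N$ epochs, and that each system has $d<D/2$ stationary sources. We prove that for generic parameters the background stationary subspace is identifiable if

$$\frac{2(D-d)}{(d+1)(N-1)}+\frac{D(D+1)}{d(d+1)(K+1)}<1,$$

and that a continuum of backgrounds fits the covariances if the left side exceeds one. The threshold extends to systems with different numbers of stationary sources. For $d\ge D/2$ we find the least number of conditions, which is two or three, and the least number of epochs to within one. No assumption is made on the relative strength of the changes.

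## 1 Introduction

Consider a user of a brain-computer interface (BCI) who practises several imagined movements. Learning alters the signal of each movement separately. Fatigue, muscle activity and loose electrodes alter all of them together. To study learning, one has to attribute the observed changes to the right cause.

Blythe et al. [1] model this situation as a sum of a background system and a condition-specific system. Each obeys the SSA model [2]: some linear combinations of its sources have constant covariance. They estimate the background by applying SSA to epochs that mix all conditions, so that condition-specific changes average out. Their guarantee assumes bounded changes in randomly oriented subspaces, and lets both the number of conditions and the dimension grow. With only two conditions, they rely on the background changes being the stronger ones.

This leaves open whether a given finite design contains enough information. Does one need many conditions? Can a longer recording replace a missing condition? Is the background recoverable when no single condition has any stationary direction left?

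For one SSA system the corresponding question is settled. Improving on [3], and building on Debarre and Manivel [5], Király and Larsen [4] showed that over the complex numbers $N\ge3$ generic epochs single out a $d$-dimensional stationary subspace exactly when $N-1>2(D-d)/(d+1)$. Other work on SSA treats grouped data [7], transfer between subjects [8], and estimation and testing [9, 10]. A related literature recovers a subspace shared by several matrices from the intersection of their column spaces [11, 12]. That approach does not apply here in general, because the covariance changes can have full rank. We know of no earlier identifiability threshold for the model of [1].

Our main result gives this threshold when each system has fewer than $D/2$ stationary sources. It agrees with the count of parameters and equations. Such agreement is not automatic: with $D=10$, $d=6$ and $K=2$, the count is satisfied for large $N$, yet no number of epochs identifies the background.

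The proof compares the true subspaces with those of a competing model, and sorts competitors by their intersections with the truth, as in [4]. With several systems, one must also bound the linear relations among symmetric matrices supported on these intersections. For generic subspaces, the number of such relations was found by Carlini, Catalisano and Geramita [6], and our count by ranks is modelled on their count of quadrics. However, a competitor may choose its intersections in special position. The main new step is a bound that holds for every such choice.

Section 2 gives the model, two estimators and the results. Section 3 evaluates them for concrete designs, and Section 4 discusses their limits. The proofs are in the appendices.

## 2 Model and Parameter Estimation

### 2.1 Generative Model

Following [1], the centred signal in condition $k$ is $\mathbf x_k(t)=A\mathbf s(t)+B_k\mathbf r_k(t)\in\mathbb R^D$, a sum of two uncorrelated systems. Its covariance in epoch $i$ is

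$$\Sigma_{i,k}=C_i+R_{i,k},\qquad 1\le i\le N,\quad 1\le k\le K, \tag{1}$$

where $C_i$ and $R_{i,k}$ are positive definite.

Let $S_0$ be the row space of the projection to the stationary background sources. It is the orthogonal complement of the background's non-stationary patterns. Let $S_k$ be the corresponding space for condition $k$. We say that a symmetric matrix $X$ *vanishes on* $S$ if $v^\top Xw=0$ for all $v,w\in S$. The SSA assumptions are that

$$C_i-C_1\ \text{ vanishes on } S_0,\qquad R_{i,k}-R_{1,k}\ \text{ vanishes on } S_k. \tag{2}$$

As in [4], nothing else is imposed. In particular, covariances between stationary and non-stationary sources may change.

The dimensions $d_k=\dim S_k$ are known, with $1\le d_k<D$. Throughout we write

$$n=N-1,\qquad b_k=D-d_k,\qquad \langle x\rangle=\tfrac12x(x+1),\qquad M=\langle D\rangle,\qquad x^+=\max(x,0).$$

The parameters $(S_k,C_i,R_{i,k})$ form a manifold, and *generic* means outside a set of measure zero in it. A *competitor* is a parameter with the same matrices $\Sigma_{i,k}$. The background is *identifiable* if, generically, all competitors have the true $S_0$. It is *ambiguous* if, generically, some competitor has a different $S_0$.

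### 2.2 Parameter Estimation

Pooling averages $\Sigma_{i,k}$ over $k$. We consider two methods that keep the conditions apart.

The first is least squares. Given estimates $\hat\Sigma_{i,k}$, minimize

$$\sum_{i,k}\|\hat\Sigma_{i,k}-C_i-R_{i,k}\|_F^2$$

over subspaces and positive semidefinite matrices satisfying (2).

The second needs many epochs but uses only linear algebra. Find all symmetric matrices $Y_1,\dots,Y_K$ for which

$$\sum_{k=1}^K\operatorname{tr}(Y_k\Sigma_{i,k})\quad\text{does not depend on } i. \tag{3}$$

Return the span of the columns of all the resulting sums $Y_1+\dots+Y_K$.

### 2.3 Theoretical Results

Each system has $n\langle d_k\rangle$ stationarity equations, and its subspace has $d_kb_k$ unknowns. Define its *surplus* by

$$c_k=n\langle d_k\rangle-d_kb_k,\qquad 0\le k\le K.$$

**Theorem 1.** *Suppose that $d_k<D/2$ for $0\le k\le K$.*

*(a) If $c_0>0$ and $\sum_{k=0}^Kc_k^+>nM$, the background is identifiable. Generically, the changes $C_i-C_1$ and all $S_k$ with $c_k>0$ are determined as well.*

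*(b) If $c_0\ge0$ and $\sum_{k=0}^Kc_k^+\ge nM$, then generically only finitely many subspaces $S_0$ occur among the competitors.*

*(c) If $c_0<0$ or $\sum_{k=0}^Kc_k^+<nM$, then generically a continuum of subspaces $S_0$ occurs.*

*Proof.* See Appendix C.1.

The number $nM$ counts the unknown entries of the background changes. The theorem says that the surpluses of the systems add up until they match these unknowns. The background enters the sum like one more condition. When all $d_k=d$, part (a) is the inequality in the abstract.

Larger stationary subspaces can be forced to intersect, and the count can then fail. The next result holds in all dimensions. It uses one spare epoch and limits the contribution of any one system.

**Theorem 2.** *Let $N\ge3$ and $\pi_k=\big(\langle d_k\rangle-d_kb_k/(N-2)\big)/M$. If every $\pi_k$ is positive and*

$$\sum_{k=0}^K\min(\pi_k,\tfrac14)\ge1,$$

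*then generically all $S_k$ and all changes $C_i-C_1$ are determined.*

*Proof.* See Appendix C.2.

Theorem 2 needs at least three conditions. The smallest designs are covered by elementary arguments together with [4].

**Proposition 3.** *(a) The background is ambiguous if $N\le2$, if $K=1$, or if $K=2$ and $b_0+b_1+b_2>D$.*

*(b) It is identifiable if $K=2$, $N\ge3$, $b_0+b_1+b_2\le D$, and $n(D-b_0-b_k+1)>2(b_0+b_k)$ for $k=1,2$.*

*Proof.* See Appendix C.3.

For systems of equal dimension these results give the following picture.

**Corollary 4.** *Let $d_0=\dots=d_K=d$, and put*

$$K_*=\begin{cases}2,& d\ge 2D/3,\\ 3,& D/2\le d<2D/3,\\ \left\lfloor \dfrac{D(D+1)}{d(d+1)}\right\rfloor,& d<D/2.\end{cases}$$

*If $K<K_*$, the background is ambiguous for every $N$. If $K\ge K_*$, put*

$$\nu=\max\left\{2,\ \frac{(K+1)\,d(D-d)}{(K+1)\langle d\rangle-M}\right\}.$$

*The background is ambiguous for $N<\nu+1$ and identifiable for $N\ge\nu+2$. If $d<D/2$, it is identifiable for every $N>\nu+1$.*

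*Proof.* See Appendix C.4.

Finally, identifiability is enough for the methods of Section 2.2.

**Proposition 5.** *(a) Under the hypotheses of Theorem 1(a), Theorem 2 or Proposition 3(b), and for generic parameters, the least squares estimate of $S_0$ converges to $S_0$ as $\hat\Sigma_{i,k}\to\Sigma_{i,k}$.*

*(b) Suppose the background is identifiable for some number of epochs. Then for $N\ge KM+1$, method (3) generically returns $S_0$.*

*Proof.* See Appendix C.5.

## 3 Application to the Design of Experiments

Suppose first that few sources change. With two conditions and $b_0+b_k\le D/2$ for $k=1,2$, Proposition 3 shows that three epochs suffice. Neither number can be lowered. This covers generic parameters in the dimensions of the first simulation in [1], where $D=20$, $b_0=2$ and $b_k=1$. It holds however strong the condition-specific changes are.

Suppose next that most sources change, say $D=22$ and $d=8$. Generically $S_0\cap S_k=0$, so the two systems of a condition share no stationary direction. Theorem 1 still gives the exact number of epochs required.

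| Conditions $K$ | $\le6$ | 7 | 8 | 10 | 13 | 20 | $\ge31$ |
|---|---|---|---|---|---|---|---|
| Least $N$ | none | 27 | 16 | 10 | 8 | 6 | 5 |

No length of recording compensates for having only six conditions. With 31 conditions, the hidden background needs no more epochs than it would if it were observed directly.

## 4 Concluding Discussion

The background in the model of [1] can be identified from a finite design, without asking condition-specific changes to be weak or to average out. When each system has fewer than $D/2$ stationary sources, conditions and epochs trade against each other along an explicit threshold.

Some cases are not settled. On the boundary in Theorem 1 we prove finiteness, but do not decide uniqueness. For equal dimensions $d\ge D/2$, Corollary 4 leaves one value of $N$ undecided. For unequal dimensions with some $d_k\ge D/2$ and $K\ge3$, Theorem 2 gives only a sufficient condition.

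The results concern population covariances and generic parameters. They do not cover submodels of measure zero, such as the one in which stationary and non-stationary sources stay uncorrelated, as in the simulations of [1]. We give no finite-sample rates, and no efficient algorithm at the threshold number of epochs.

# Appendices

## A Counting Competitors

Unless stated otherwise, spaces and dimensions are complex, and transposes are not conjugated. Sums over $k$ run from $0$ to $K$. A statement that holds for Zariski-generic subspaces, and then for Zariski-generic matrices given the subspaces, holds for almost every real parameter by Fubini's theorem.

### A.1 Reduction to linear relations

For $2\le i\le N$, put $X_{i,0}=C_1-C_i$ and $X_{i,k}=R_{i,k}-R_{1,k}$. Then $X_{i,k}$ vanishes on $S_k$ for all $0\le k\le K$, and the observed changes are

$$\Sigma_{i,k}-\Sigma_{1,k}=X_{i,k}-X_{i,0}.$$

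Call a tuple $S'$ of subspaces of dimensions $d_k$ *compatible* if there are symmetric matrices $Z_i$ such that $X_{i,k}+Z_i$ vanishes on $S'_k$ for all $i,k$. Every competitor gives a compatible tuple. This formulation is symmetric in the $K+1$ systems.

Let $\operatorname{Sym}(U)$ be the space of symmetric matrices with columns in $U$. Under the trace pairing, its annihilator consists of the matrices vanishing on $U$. For a tuple $T=(T_0,\dots,T_K)$ of subspaces, define

$$\mathcal R(T)=\Big\{(Y_k): Y_k\in\operatorname{Sym}(T_k),\ \sum_kY_k=0\Big\},\qquad \rho(T)=\dim\mathcal R(T).$$

By duality, $S'$ is compatible exactly when

$$\sum_k\operatorname{tr}(X_{i,k}Y_k)=0\quad\text{for all } i \text{ and all } Y\in\mathcal R(S'). \tag{4}$$

Let $\rho_*$ be the generic value of $\rho(S')$. It is also the minimum value, and $\rho_*\ge\sum_k\langle d_k\rangle-M$.

Fix $S$. Partition the tuples $T$ with $T_k\subseteq S_k$ into finitely many irreducible locally closed *families* $\mathcal F$, on each of which $\rho(T)$ and all $t_k=\dim T_k$ are constant. Write $f=\dim\mathcal F$ and $u_k=d_k-t_k$.

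**Lemma 6.** *For generic $X$, the compatible tuples $S'$ with $(S_k\cap S'_k)_k\in\mathcal F$ form a set of dimension at most*

$$e(\mathcal F)=f+\sum_ku_kb_k-n\big(\rho_*-\rho(T)\big).$$

*The set is empty if $e(\mathcal F)<0$, or if $u_k>b_k$ for some $k$.*

*Proof.* Two $d_k$-dimensional subspaces meet in dimension at least $d_k-b_k$, which gives the last claim.

Given $T$, the tuples $S'\supseteq T$ form a set of dimension $\sum u_kb_k$. Fix $S'$ with $S\cap S'=T$. Each $X_i=(X_{i,k})_k$ ranges over the annihilator of $\bigoplus\operatorname{Sym}(S_k)$, and

$$\mathcal R(S')\cap\bigoplus_k\operatorname{Sym}(S_k)=\mathcal R(T).$$

So (4) imposes $n(\rho(S')-\rho(T))\ge n(\rho_*-\rho(T))$ independent linear conditions on $X$. Project the set of compatible pairs $(S',X)$ to $X$ and take a generic fibre. ∎

**Lemma 7.** *For a generic real parameter the following hold.*

*(a) Every real compatible $S'$ sufficiently close to $S$ comes from a competitor.*

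*(b) Near $S$, these tuples form a connected real manifold of dimension at least $\sum d_kb_k-n\rho_*$.*

*(c) If the columns of $Y_0$, for all $Y\in\mathcal R(S)$, lie in a proper subspace of $S_0$, then some competitor has a different $S_0$.*

*Proof.* Near a generic $S$ we have $\rho=\rho_*$. The linear map (1), on matrices satisfying (2), therefore has constant rank as the subspaces vary. A compatible $S'$ near $S$ thus admits a decomposition near the true one, and that decomposition is positive definite. This proves (a).

By (4), the pairs (subspaces, observed changes) form a real analytic vector bundle over the set where $\rho=\rho_*$. Its fibres have codimension $n\rho_*$ in the space of changes. The projection to the changes has locally constant rank almost everywhere, and (b) follows.

For (c), let $T_0$ be the span of these columns, which is defined over $\mathbb R$. Move $S_0$ slightly to another real subspace containing $T_0$, and keep the other subspaces. The new space of relations contains $\mathcal R(S)$ and has the same dimension, so the two are equal. Apply (4) and (a). ∎

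### A.2 Relations of given ranks

For real $x\ge0$, let

$$H(x)=M-\big\langle(D-x/2)^+\big\rangle.$$

This function is concave and nondecreasing, with $H(0)=0$ and $H\le M$.

**Lemma 8.** *For generic $S$ and all $0\le r_k\le d_k$, the relations $Y\in\mathcal R(S)$ with $\operatorname{rank}Y_k=r_k$ form a set of dimension at most*

$$\sum_k\big(\langle d_k\rangle-\langle d_k-r_k\rangle\big)-H(|r|),\qquad |r|=\sum_kr_k.$$

*Proof.* First disregard $S$, and consider symmetric matrices $Y_k$ of ranks $r_k$ with sum zero. Let $U$ be the sum of their column spaces, and $v=\dim U$. Write $Y_k=W_kW_k^\top$, where $W_k$ has $r_k$ columns. The matrix $W=(W_0\ \cdots\ W_K)$ has rank $v$ and satisfies $WW^\top=0$. Hence $2v\le|r|$.

Fix $U$. The tuples in $\operatorname{Sym}(U)$ with these ranks, whose columns span $U$, form a smooth variety of dimension $\sum\big(r_kv-\binom{r_k}2\big)$. The tangent space at $Y_k$ is spanned by the matrices $xw^\top+wx^\top$, with $x$ a column of $Y_k$ and $w\in U$. Summation is therefore a submersion to $\operatorname{Sym}(U)$, and its zero fibre has codimension $\langle v\rangle$.

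Choosing $U$ adds $v(D-v)$ dimensions. Requiring each $S_k$ to contain the columns of $Y_k$ imposes $\sum r_kb_k$ conditions on $S$. For generic $S$, the dimension is consequently at most

$$\sum_k\Big(r_kd_k-\tbinom{r_k}2\Big)-\Big(\langle v\rangle+(D-v)(|r|-v)\Big).$$

The summands equal $\langle d_k\rangle-\langle d_k-r_k\rangle$. With $w=D-v$, the subtracted term equals $M-\langle w\rangle+w(|r|-2v)$.

Put $w_0=(D-|r|/2)^+\le w$. Then $|r|-2v\ge2(w-w_0)$. Since $w$ is an integer, we also have $\langle w\rangle-\langle w_0\rangle\le2w(w-w_0)$. So the subtracted term is at least $M-\langle w_0\rangle=H(|r|)$. ∎

### A.3 A bound for every family

We now split Lemma 8 into one term per system. Choose weights $\omega_k$ with $0\le\omega_kM\le\langle d_k\rangle$, and put

$$\Omega=\sum_k\omega_k,\qquad E=(\Omega-1)^+M,\qquad \beta_k=\frac{\langle d_k\rangle-\omega_kM}{d_k},$$

$$\gamma_k(r)=\langle d_k\rangle-\langle d_k-r\rangle-\omega_kH(r/\omega_k).$$

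The last term is read as zero if $\omega_k=0$.

A *majorant* is a nondecreasing function $\Gamma_k\ge\gamma_k$ on $\{0,\dots,d_k\}$ with $\Gamma_k(d_k)=d_k\beta_k$. It is nonnegative, because $\gamma_k(0)=0$. Given majorants, define

$$g_k(t)=\min_{0\le q\le t}\big(\langle t-q\rangle+\Gamma_k(q)\big),$$

$$\Phi_k(t)=\max_{0\le r\le t}\Big((n-1)\min\{\Gamma_k(r),g_k(t)\}+\Gamma_k(r)+(t-r)(d_k-t)\Big),$$

where $q$ and $r$ are integers. Note that $\Phi_k(d_k)\le nd_k\beta_k$.

**Lemma 9.** *Let $n\ge1$. For generic $S$ and every family $\mathcal F$,*

$$n\rho(T)+f\le nE+\sum_k\Phi_k(t_k). \tag{5}$$

*If $\Omega\ge1$, then also $\rho_*=\sum\langle d_k\rangle-M$, and*

$$e(\mathcal F)\le\sum_k\big(\Phi_k(t_k)-nd_k\beta_k+u_kb_k\big). \tag{6}$$

*Proof.* By Jensen's inequality, $\sum\omega_kH(r_k/\omega_k)\le\Omega H(|r|/\Omega)$. If $\Omega\le1$, concavity bounds this by $H(|r|)$. If $\Omega\ge1$, it is at most $\Omega H(|r|)\le H(|r|)+E$. Lemma 8 and monotonicity now give

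$$\dim\{Y\in\mathcal R(S):\operatorname{rank}Y_k\le r_k\text{ for all }k\}\le E+\sum_k\Gamma_k(r_k). \tag{7}$$

The pairs $(T,Y)$ with $T\in\mathcal F$ and $Y\in\mathcal R(T)$ form an irreducible variety of dimension $f+\rho(T)$. Let $r_k\le t_k$ be the generic rank of $Y_k$ on it, which is also the maximum rank. Given $Y$ of these ranks, each $T_k$ lies between the column space of $Y_k$ and $S_k$. Such choices have dimension $(t_k-r_k)u_k$. Hence

$$f+\rho(T)\le E+\sum_k\big(\Gamma_k(r_k)+(t_k-r_k)u_k\big). \tag{8}$$

Next we use the linearity of $\mathcal R(T)$, for one fixed $T\in\mathcal F$. Let $J$ be the set of $k$ with $g_k(t_k)<\Gamma_k(r_k)$. For $k\in J$, let $q_k$ attain the minimum defining $g_k(t_k)$.

The matrices of rank at most $q_k$ form an irreducible cone of codimension $\langle t_k-q_k\rangle$ in $\operatorname{Sym}(T_k)$. Impose these rank conditions, for $k\in J$, on $\mathcal R(T)$. The intersection contains zero. By the affine dimension theorem, its dimension is at least $\rho(T)-\sum_{k\in J}\langle t_k-q_k\rangle$. Applying (7) to this intersection gives

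$$\rho(T)\le E+\sum_k\min\{\Gamma_k(r_k),g_k(t_k)\}. \tag{9}$$

Adding $n-1$ times (9) to (8) proves (5).

If $\Omega\ge1$, then $E+\sum d_k\beta_k=\sum\langle d_k\rangle-M$. So (7) with $r_k=d_k$ gives the value of $\rho_*$. Substituting this and (5) into the definition of $e(\mathcal F)$ gives (6). ∎

## B Two Inequalities for a Single System

In this appendix we drop the index $k$, and write $u=d-t$ and $b=D-d$.

**Lemma 10.** *Suppose $d<D/2$. For every weight $\omega$ there is a majorant. It can be chosen so that, if $n\beta\ge d+1$, then $\Phi(t)\le nt\beta$ for all $0\le t\le d$.*

*Proof.* Put $p=\omega M/\langle d\rangle$ and $\theta=1-p$, so that $\beta=\theta(d+1)/2$.

*The majorant.* Suppose $p>0$, and put $\xi=r/p$. The ratio $\langle(D-r/(2\omega))^+\rangle/M$ is either zero or a product of two positive factors,

$$\Big(1-\frac{\xi(D+1)}{2d(d+1)}\Big)\Big(1-\frac{\xi D}{2d(d+1)}\Big)\le\Big(1-\frac \xi d\Big)\Big(1-\frac \xi{d+1}\Big)=\frac{\langle d-\xi\rangle}{\langle d\rangle}.$$

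The inequality holds factor by factor, since $D\ge2d+1$. Thus $\omega H(r/\omega)\ge p\langle d\rangle-p\langle(d-r/p)^+\rangle$. We obtain the majorant

$$\Gamma(r)=\begin{cases}\theta r^2/(2p),& r\le pd,\\ \theta\langle d\rangle-\langle d-r\rangle,& r\ge pd.\end{cases}$$

For $p=0$ we use the second line only.

*Reduction to a rounding error.* Assume $n\beta\ge d+1$, that is, $n\theta\ge2$. The cases $t=0$ and $t=d$ are immediate, so let $0<t<d$. We claim that for $0\le r\le t$,

$$\Gamma(r)-ru\le\big(\langle t\rangle-p\langle d\rangle\big)^+=\theta\langle t\rangle-m,\qquad m=\min\{\theta\langle t\rangle,\ p(\langle d\rangle-\langle t\rangle)\}.$$

For real $r\in[pd,t]$, the left side equals $\langle t\rangle-p\langle d\rangle-\langle t-r\rangle$. On $[0,pd]$ it is convex, and it vanishes at zero. This proves the claim if $t\ge pd$. If $t<pd$, then $\theta r/p<\theta d<u$, so $\Gamma(r)\le ru$.

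Write $g(t)=\theta\langle t\rangle+L$. The claim gives $\Phi(t)\le n\theta\langle t\rangle+(n-1)L+tu-m$. Since $nt\beta=n\theta\langle t\rangle+n\theta tu/2$, it suffices to prove

$$(n-1)L\le tu\,(n\theta/2-1)+m. \tag{10}$$

Here $L$ is the minimum, over integers $0\le q\le t$, of

$$\ell(q)=\begin{cases}(q-pt)\big(q-p(t+1)\big)/(2p),& q\le pd,\\ u\big(q-p(d+t+1)/2\big),& q\ge pd.\end{cases}$$

If $[pt,p(t+1)]$ contains an integer, then $L\le0$ and (10) holds. Otherwise $p>0$, and hence $n\ge3$. There is then an integer $0\le q<t$ with

$$x=pt-q>0,\qquad y=q+1-p(t+1)>0,\qquad x+y=\theta.$$

We have $\ell(q)=x(x+p)/(2p)$, and

$$\ell(q+1)=\begin{cases}y(y+p)/(2p),& y\le p(u-1),\\ u\big(y-p(u-1)/2\big),& y\ge p(u-1).\end{cases}$$

In particular $\ell(q+1)=y$ if $u=1$, and always $\ell(q+1)\le(y+p/2)^2/(2p)$. Put $z=\min(x,y)\le\theta/2$.

Observe that if $L\le\theta tu/2$, the right side of (10) minus the left is nondecreasing in $n$.

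*Case $p\ge1/3$.* Here $z\le p$, and the formulas above give $L\le z\le\theta/2$. It is therefore enough to check (10) at the real value $n=2/\theta$, where it reads $(1+p)L/\theta\le m$.

The left side is at most $(1+p)/2\le2p\le p(\langle d\rangle-\langle t\rangle)$. It remains to compare it with $\theta\langle t\rangle$. From $p(t+1)<q+1\le t$ we get $\theta(t+1)>1$. So $\theta\langle t\rangle>1$ if $t\ge2$, which suffices. If $t=1$, then $L\le y=1-2p$, and $(1+p)(1-2p)\le\theta^2$ because $p\ge1/3$.

*Case $p<1/3$.* Now $\theta>2p$. Put $h=\min(t,u,2)$. We show that

$$L\le h(t\theta+2p)/4. \tag{11}$$

- If $h=2$, use $z\le pt$ and $z+p\le\theta$. They give $L\le z(z+p)/(2p)+p/8\le t\theta/2+p/8$.
- If $t=1$, then $L\le\ell(0)=p\le(\theta+2p)/4$.
- If $u=1$ and $t\ge4$, then $L\le y\le\theta$.
- If $u=1$ and $t\in\{2,3\}$, then $q=0$ and $L\le\min\{p\langle t\rangle,\,1-p(t+1)\}\le t/(t+2)$. This is $1/2$ or $3/5$, while the right side of (11) is $1/2$ or $(3-p)/4$ respectively.

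Inequality (11) implies $L\le\theta tu/2$, so it is enough to check (10) at $n=3$. We have $m\ge hp(t+1)$. The right side of (10) is therefore at least

$$h\big(t(1-3p)/2+p(t+1)\big)=h(t\theta+2p)/2\ge2L.\qquad∎$$

**Lemma 11.** *Let $d<D$ be arbitrary. Suppose $0<\omega\le1/4$ and $(n-1)\beta\ge b$, with $\beta>0$. There is a majorant such that $\Phi(t)<nd\beta-ub$ whenever $1\le u\le b$.*

*Proof.* Put $r_1=2D\omega\le D/2$. We also have $r_1\le d$. This is clear if $d\ge D/2$, and otherwise it follows from $\omega M\le\langle d\rangle$. Directly from the definitions,

$$\gamma(r)=d\beta-\langle d-r\rangle\quad(r\ge r_1),$$

$$\frac{\gamma(r)}r=d-\frac D2+\frac14+\Big(\frac1{8\omega}-\frac12\Big)r\quad(0<r\le r_1).$$

Let $\alpha$ be the maximum of $\gamma(r)/r$ over $r=1,\dots,d$. Then $\alpha\ge\beta$. We claim that it is attained at an integer $r_*\ge r_1$.

The ratio is nondecreasing on $(0,r_1]$. So it suffices to compare $q$ with $q+1$, for the integer $q\ge1$ with $q<r_1\le q+1$, if there is one. The inequality $\gamma(q)/q\le\gamma(q+1)/(q+1)$ is equivalent to

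$$\frac{(D+1)r_1}{q+1}+\frac{Dq}{r_1}\le2D-1.$$

The left side is convex in $r_1$, so we check the endpoints $r_1=q$ and $r_1=\min(q+1,D/2)$. At $r_1=q$ the inequality says $2q\le D-1$, which is true. If $q+1\le D/2$, it holds at $r_1=q+1$. Otherwise $q=(D-1)/2$, and there is equality at $r_1=D/2$. This proves the claim.

Take $\Gamma(r)=\alpha r$ for $r\le r_*$, and $\Gamma(r)=\gamma(r)$ for $r\ge r_*$. This is a majorant, and $\Gamma(r)\le\alpha r$ throughout. Hence

$$g(t)\le\min_{0\le q\le t}\big(\langle t-q\rangle+\alpha q\big)=\sum_{i=1}^t\min(i,\alpha).$$

The right side is convex in $t$ and vanishes at $t=0$. At $t=d$ it is at most $\langle d-r_*\rangle+\alpha r_*=d\beta$. Therefore $g(t)\le t\beta$.

Fix $r\le t$, and put

$$s=d-r\ge u,\qquad \Delta=d\beta-\Gamma(r),\qquad j=d\beta-\min\{\Gamma(r),g(t)\}\ge\max(\Delta,u\beta).$$

We must show that $(n-1)j+\Delta-(s-u)u-ub>0$. Since $n-1\ge b/\beta$ and $b\ge u$,

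$$(n-1)j-ub\ge b(j/\beta-u)\ge u(j/\beta-u).$$

So it suffices to show that $uj/\beta+\Delta>su$. With $a=\min(s,d-r_*)$, we have

$$\Delta=\langle a\rangle+\alpha(s-a)\ge a^2/2+\beta(s-a).$$

If $s\le\beta$, this gives $\Delta\ge s^2/2$. Then $uj/\beta+\Delta\ge u^2+s^2/2>su$.

If $s>\beta$, it gives $j\ge\Delta\ge s\beta-\beta^2/2$. Then $uj/\beta+\Delta-su\ge\beta(s-\beta/2-u/2)>0$. ∎

## C Proofs of the Results

### C.1 Proof of Theorem 1

*(a)* Discard the conditions with $c_k\le0$. For small $\varepsilon>0$, choose

$$\omega_k=\frac{c_k-\varepsilon d_k}{nM}.$$

These weights are positive and satisfy $\Omega\ge1$. Also $n\beta_k=b_k+\varepsilon\ge d_k+1$. Lemma 10 and (6) give

$$e(\mathcal F)\le-\varepsilon\sum_ku_k.$$

By Lemma 6, the only compatible tuple is $S$.

Lemma 9 also gives $\rho_*=\sum\langle d_k\rangle-M$. This says that the spaces $\operatorname{Sym}(S_k)$ span all symmetric matrices. A matrix $Z_i$ vanishing on every $S_k$ is therefore zero, so the changes $C_i-C_1$ are determined.

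*(b)* Discard the conditions with $c_k<0$, and repeat the argument with $\varepsilon=0$. Every family has $e(\mathcal F)\le0$, so there are finitely many compatible tuples.

*(c)* Suppose first that $c_0<0$. Keep all matrices fixed. The subspace $S_0$ has $d_0b_0$ real parameters and is subject to only $n\langle d_0\rangle<d_0b_0$ equations. The constant rank argument of Lemma 7(b) gives a continuum of solutions.

Suppose now that $c_0\ge0$ and $\sum c_k^+<nM$. Then $n\ge2$. Choose

$$\omega_0=\frac{c_0+\varepsilon}{nM},\qquad \omega_k=\frac{c_k^+}{nM}\quad(k\ge1),$$

with $0<\varepsilon\le d_0b_0$ so small that $\Omega\le1$. Then $E=0$.

For $k\ge1$ we have $n\beta_k=\min\{b_k,\,n(d_k+1)/2\}\ge d_k+1$. Lemma 10 gives $\Phi_k(t_k)\le t_kb_k$. For the background, $\Phi_0(d_0)\le nd_0\beta_0=d_0b_0-\varepsilon$. By (5), every family with $t_0=d_0$ satisfies

$$e(\mathcal F)\le\sum_kd_kb_k-n\rho_*-\varepsilon.$$

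By Lemma 6, the compatible tuples with $S'_0=S_0$ thus have smaller dimension than the manifold in Lemma 7(b). Hence $S'_0$ is not constant on that connected manifold. ∎

### C.2 Proof of Theorem 2

Take $\omega_k=\min(\pi_k,1/4)$. Then $\Omega\ge1$ and $(n-1)\beta_k\ge b_k$. By Lemma 6 we need only consider families with all $u_k\le b_k$. In (6), the terms with $u_k=0$ are nonpositive, and the others are negative by Lemma 11. So $S$ is the only compatible tuple. The changes $C_i-C_1$ are determined as in C.1(a). ∎

### C.3 Proof of Proposition 3

*(a)* For $N=1$, there is no constraint on $S_0$. For $N=2$, put $X=C_2-C_1$. Generically there is a real vector $v$ with $v^\top Xv\ne0$ and $Xv$ not orthogonal to $S_0$. The reflection

$$w\mapsto w-2\,\frac{v^\top Xw}{v^\top Xv}\,v$$

preserves the form $X$. It moves $S_0$ to a different subspace on which $X$ vanishes.

If $K=1$, every relation has $Y_0=-Y_1$. Its columns lie in $S_0\cap S_1\ne S_0$, and Lemma 7(c) applies.

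Let $K=2$ and $b_0+b_1+b_2>D$. Generically $S_0^\perp+S_1^\perp+S_2^\perp$ is the whole space. In any relation, $Y_0$ annihilates $S_0^\perp$, maps $S_1^\perp$ into $S_0\cap S_2$, and maps $S_2^\perp$ into $S_0\cap S_1$. Its columns therefore lie in $(S_0\cap S_1)+(S_0\cap S_2)$. This space has dimension at most $(d_0-b_1)^++(d_0-b_2)^+<d_0$, and Lemma 7(c) applies again.

*(b)* We use the following result [4, Corollary 2.5]. Let $n\ge2$ quadratic forms on $\mathbb C^D$ be generic subject to vanishing on a subspace of dimension $a$. If $n\langle a\rangle>a(D-a)$, they have no other common vanishing subspace of dimension $a$.

Every matrix vanishing on $S_0\cap S_k$ is a sum of one vanishing on $S_0$ and one vanishing on $S_k$. So the observed changes in condition $k$ are generic subject to vanishing on $S_0\cap S_k$, which has dimension $a=D-b_0-b_k$.

For any compatible $S'$, these changes also vanish on $S'_0\cap S'_k$, which has dimension at least $a$. The cited result gives $S'_0\cap S'_k=S_0\cap S_k$. Since $b_1+b_2\le d_0$, generically $S_0=(S_0\cap S_1)+(S_0\cap S_2)$. Thus $S_0\subseteq S'_0$, and the two are equal. ∎

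### C.4 Proof of Corollary 4

For $d<D/2$, all claims follow by rearranging the inequalities in Theorem 1. Let $d\ge D/2$ and $b=D-d$. Proposition 3(a) covers $K<K_*$ and $N\le2$, so assume $K\ge K_*$ and $N\ge3$.

*Identifiability for $N\ge\nu+2$.* If $K\ge3$, then $\pi_k\ge1/(K+1)$, and Theorem 2 applies.

If $K=2$, put $z=D-3b\ge0$. Proposition 3(b) requires $n(z+b+1)>4b$, which holds for $n\ge4$. The only other possibility is $n=3$ and $\nu=2$. The latter means $(2z+3b)(z+1)\ge3b^2$. This forces $3(z+1)>b$, as required.

*Ambiguity for $2\le n<\nu$.* We have $\rho_*=(K+1)\langle d\rangle-M$. For $K\ge3$, this follows from Lemma 9 with $\omega_k=1/(K+1)$ and the majorants of Lemma 11, whose construction does not involve $n$. For $K=2$, take three coordinate subspaces that omit disjoint sets of $b$ coordinates. Any two coordinates occur together in one of them, so their spaces $\operatorname{Sym}(S_k)$ span all symmetric matrices.

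The inequality $n<\nu$ now says that the manifold in Lemma 7(b) has positive dimension. Its tangent space thus projects nontrivially to the tangent space of some $S_k$. The complexified bundle in that lemma is irreducible and invariant under permutations of the $K+1$ systems. The generic rank of this projection is therefore the same for all $k$. In particular, $S_0$ varies. ∎

### C.5 Proof of Proposition 5

*(a)* For positive semidefinite $C$ and $R$, both $\|C\|_F$ and $\|R\|_F$ are at most $\|C+R\|_F$. The Grassmannians are compact. So minimizers exist and remain bounded as $\hat\Sigma\to\Sigma$. Any limit point fits $\Sigma$ exactly, and therefore gives a compatible tuple. Under each of the stated hypotheses, we have shown that all compatible tuples have background $S_0$.

*(b)* Put $Y_0=-(Y_1+\dots+Y_K)$. Then (3) says that $\sum_k\operatorname{tr}(X_{i,k}Y_k)=0$ for all $i$.

Modulo tuples of the form $(Z,\dots,Z)$, the $X_i$ range over a space of dimension at most $KM$. Generically $n\ge KM$ of them span it. The solutions of (3) are then exactly the real elements of $\mathcal R(S)$.

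The method therefore returns a subspace of $S_0$. If this subspace were proper for a set of $S$ of positive measure, Lemma 7(c) would rule out identifiability for every number of epochs. ∎
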